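# The Optimal Number of Passes and the Limits of Step-Size Tuning for SGM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many passes over the data the stochastic gradient method needs to learn at the minimax rate with the hinge and logistic losses. Under standard approximation, capacity and noise conditions, we give upper and lower bounds, matching up to constants, on the best excess risk attainable with $m$ examples and $T$ iterations. A constant step-size attains the upper bounds. The lower bounds hold for every bounded step-size rule, even an adaptive one, combined with any weight decay, stopping rule and averaging. Thus step-size tuning cannot in general replace multiple passes. For example, the best worst-case rate of one pass for logistic regression in the plane is $m^{-2/3}$.

## 1 Introduction

The stochastic gradient method (SGM) is normally run for many passes over the training set. Lin, Camoriano and Rosasco [12] showed that, for convex losses, both the step-size and the number of passes act as regularization parameters. In their bounds the two are interchangeable: the rates obtained with many passes are also obtained with one pass and a tuned step-size. This leaves open whether multiple passes are ever needed and, if so, how many.

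Most of what is known concerns least squares. There, one pass is optimal for sufficiently regular targets [7], and multiple passes give better bounds on hard problems [13, 14]. Lower bounds for one pass with a prescribed schedule are given in [23], and schedules are optimized in [11]. For other convex losses, capacity dependent upper bounds are available for SGM [10] and gradient descent [16]. Examples where several passes help in general convex optimization appear in [17]. To our knowledge, the number of passes required by the hinge or logistic loss has not been determined. Information-theoretic lower bounds such as [1] cannot settle the question, because further passes bring no new information.

In this paper we answer the question for these two losses, in the non-parametric setting of [12] with a capacity condition. Let $\beta$ be the approximation exponent and $p$ the capacity exponent. The best excess risk of SGM after $T$ iterations is the minimax rate plus a computational term. This term is $T^{-\beta/(1+\beta)}$ for the hinge loss and $T^{-2\beta/(2+\beta)}$ for the logistic loss. Consequently, one pass is suboptimal for the hinge loss whenever $\beta,p<1$. For the logistic loss it is suboptimal exactly when $p+\beta/2<1$. The corresponding threshold for least squares is $p+\beta<1$ [14].

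There are two new ingredients. The first is a lower bound for each loss that holds for all step-size rules at once. The second is an upper bound for the logistic loss that is quadratic in the step-size and involves no condition number.

Section 2 introduces the setting and the algorithms. Section 3 states and discusses the results, and the appendices contain the proofs.

**Notation.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Positive constants $c,C$ may change between occurrences. They depend only on the exponents and constants in the assumptions, and on the bound $\bar\eta$ below. We set $\sigma(a)=1/(1+e^{-a})$ and $\psi(a)=\min\{a^2,1\}$.

## 2 Learning with SGM

**Learning Setting.** Let $\rho$ be a distribution on $X\times\{-1,1\}$, and let $\mathbf z=\{z_i=(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from it. We write $Pg=\int g\,d\rho$ and $P_mg=\frac1m\sum_i g(z_i)$. Let $\Phi$ be a measurable map from $X$ to a separable Hilbert space $\mathcal F$, with $\|\Phi(x)\|\le1$. Set $f_w(x)=\langle w,\Phi(x)\rangle$.

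The loss is either the hinge loss $V(y,a)=(1-ya)_+$ or the logistic loss $V(y,a)=\log(1+e^{-ya})$. Its left derivative in $a$ is denoted by $V'$. The expected and empirical risks are $\mathcal E(f)=PV(y,f(x))$ and $\mathcal E_{\mathbf z}(f)=P_mV(y,f(x))$. We abbreviate $\mathcal E(f_w)$ to $\mathcal E(w)$.

Let $f^*$ minimize $\mathcal E$ over all measurable functions, with $|f^*|\le M$. For the hinge loss this holds with $M=1$. For the logistic loss it is an assumption. As usual for fast rates [20], predictions are clipped. With $\pi_M$ the projection onto $[-M,M]$, we study
$$\mathcal R(w)=\mathcal E(\pi_Mf_w)-\mathcal E(f^*).$$
Clipping does not increase the expected risk, so our lower bounds also hold without it.

**Stochastic Gradient Method.** Fix any constant $\bar\eta\ge1$.

**Algorithm 1 (tuned SGM).** Let $j_1,j_2,\dots$ be independent and uniform on $\{1,\dots,m\}$. Set $w_1=0$ and
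$$w_{t+1}=\gamma_t\big(w_t-\eta_tV'(y_{j_t},f_{w_t}(x_{j_t}))\Phi(x_{j_t})\big).$$
Here $\eta_t\in[0,\bar\eta]$ is any function of $\mathbf z,j_1,\dots,j_{t-1}$, and $\gamma_t\in[0,1]$ is any function of $\mathbf z,j_1,\dots,j_t$. The output is any point in the convex hull of $w_1,\dots,w_T$, chosen at the end of the run.

This includes decaying, increasing, cyclic and data-driven step-sizes, together with early stopping and averaging. The factors $\gamma_t$ cover weight decay and projection onto centered balls, as in Pegasos [18]. As in [12], we call $T/m$ the number of passes.

Our upper bounds use only *plain SGM*, where $\eta_t=\eta$, $\gamma_t=1$, and the output is $\overline w_T=\frac1T\sum_{t\le T}w_t$. For this method we write $\tau=\eta T$.

## 3 The Number of Passes for SGM

We first state the optimal trade-off. We then give the finite sample bounds behind it, for the logistic loss in Subsection 3.2 and for the hinge loss in Subsection 3.3.

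### 3.1 The Optimal Trade-off

The first assumption is the approximation condition of [12], measured from $f^*$.

**Assumption 1.** For some $\beta\in(0,1]$ and all $\lambda>0$,
$$\mathcal D(\lambda):=\inf_{w\in\mathcal F}\Big\{\mathcal E(w)+\frac\lambda2\|w\|^2\Big\}-\mathcal E(f^*)\le c_\beta\lambda^\beta .$$

**Assumption 2.** For some $p\in(0,1)$, the ordered eigenvalues of $\Sigma=P(\Phi\otimes\Phi)$ satisfy $\mu_i\le c_p\,i^{-1/p}$.

**Assumption 3.** For the logistic loss, $|f^*|\le M$. For the hinge loss, for some $\theta\in[0,1]$ and all $w$,
$$P\big(V(y,\pi_1f_w)-V(y,f^*)\big)^2\le c_\theta\,\mathcal R(w)^\theta .$$

The capacity independent setting of [12] is the limit $p=1$. The condition for the hinge loss always holds with $\theta=0$, and Tsybakov's noise condition gives $\theta>0$ [20]. We set $\theta=1$ for the logistic loss, and define
$$\zeta=1+(1-p)(1-\theta),\qquad \alpha=\frac{\beta}{\beta\zeta+p}.$$

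Let $\mathcal P$ be the class of pairs $(\rho,\Phi)$ satisfying Assumptions 1–3. The constants $c_\beta,c_p,c_\theta$ are fixed and sufficiently large, and $M\ge3$ for the logistic loss. Let $\mathfrak R(m,T)$ be the infimum, over all instances of Algorithm 1, of the worst-case value of $\mathbb E\mathcal R$ on $\mathcal P$.

**Theorem 1.** *Let $T\ge m$.*

*(i) For the logistic loss,*
$$\mathfrak R(m,T)\asymp m^{-\alpha}+T^{-\frac{2\beta}{2+\beta}}.$$

*(ii) For the hinge loss, if $\beta<1$ and $\theta\beta p\le(1-\beta)(1-p)$,*
$$\mathfrak R(m,T)\asymp m^{-\alpha}+T^{-\frac{\beta}{1+\beta}}.$$

*In both cases plain SGM attains the bound, and $m^{-\alpha}$ is the minimax rate on $\mathcal P$ over all estimators.*

The last inequality in (ii) is automatic for $\theta=0$. It is used only to show that no estimator improves on $m^{-\alpha}$, and the next result does not need it.

**Corollary 1.** *The number of passes $T/m\ge1$ that is necessary and sufficient for tuned SGM to attain the rate $m^{-\alpha}$ on $\mathcal P$ is of order*
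$$m^{\frac{(1-p-\beta/2)_+}{\beta+p}}\quad\text{(logistic loss)},\qquad\qquad m^{\frac{(1-p)(1-\beta+\theta\beta)}{\beta\zeta+p}}\quad\text{(hinge loss, }\beta<1).$$

Both exponents vanish as $p\to1$. This explains why step-size and passes appear interchangeable in [12].

### 3.2 Finite Sample Bounds for the Logistic Loss

**Theorem 2.** *Under Assumptions 1–3, plain SGM with the logistic loss, $\tau\ge1$ and $\eta\le c/\log(eT)$ satisfies*
$$\mathbb E\mathcal R(\overline w_T)\lesssim\frac{\tau^p}{\min\{m,T\}}+\eta^2+\tau^{-\beta}.$$

The three terms are the sample, computational and approximation errors. The computational error in [12] is $\eta$. An asymptotic error of order $\eta^2$ is known for strongly convex problems, with constants that depend on the conditioning [3, 8]. Theorem 2 needs neither strong convexity nor a minimizer in $\mathcal F$. The next result shows that no tuning improves the resulting number of iterations.

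**Theorem 3.** *Let $\beta\le1$. For every sufficiently small $\epsilon>0$, there is a pair in $\mathcal P$ with $\mathcal F=\mathbb R^2$ having the following property. If $m\ge1/\epsilon$ and $T\le c\,\epsilon^{-(2+\beta)/(2\beta)}$, then the output of every tuned SGM with the logistic loss has $\mathcal R\ge c\epsilon$ with probability at least $1/5$.*

The distribution does not depend on the tuning. The bound therefore holds even for step-size rules that know $\rho$.

**Corollary 2.** *Consider well-specified logistic regression in $\mathbb R^d$, with $d\ge2$ fixed, $\|x\|\le1$, and a true parameter of norm at most $5$. The best worst-case excess risk of one pass of tuned SGM is of order $m^{-2/3}$, and is attained with $\eta=m^{-1/3}$. With $\lceil\sqrt m\rceil$ passes, it is $O(m^{-1+\delta})$ for every $\delta>0$.*

For comparison, the bound for averaged SGM in [2] is $m^{-1/2}$ when the Hessian may be ill-conditioned. The rate $1/m$ in [3] is obtained with a modified iteration.

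### 3.3 Finite Sample Bounds for the Hinge Loss

**Theorem 4.** *Under Assumptions 1–3, plain SGM with the hinge loss and $\tau\ge1$ satisfies*
$$\mathbb E\mathcal R(\overline w_T)\lesssim\Big(\frac{\tau^p}{m}\Big)^{1/\zeta}+\eta+\tau^{-\beta}.$$

This bound combines the analysis of support vector machines in [20] with a norm estimate in the spirit of [10, 16]. The argument is not new, and we include it to obtain the precise form we need. The new result is its converse.

**Theorem 5.** *Let $\beta<1$. There is an absolute constant $d_0$ such that, for every sufficiently small $\epsilon>0$, some pair in $\mathcal P$ with $\mathcal F=\mathbb R^{d_0}$ has the following property. If $m\ge1/\epsilon$ and $T\le c\,\epsilon^{-(1+\beta)/\beta}$, then the output of every tuned SGM with the hinge loss has $\mathcal R\ge c\epsilon$ with probability at least $1/5$.*

In this example $|2\rho(y=1|x)-1|\ge1/4$. Thus even fixed dimension and bounded label noise do not let one pass improve on $m^{-\beta/(1+\beta)}$.

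The examples above depend on $\epsilon$. Up to logarithms, a single distribution suffices.

**Corollary 3.** *Let $\beta<1$ and $A=2/\min\{p,1-\beta\}$. For each loss there is one pair $(\rho,\Phi)$ satisfying Assumptions 1–3 on which, for all large $m$, every tuned SGM with $T=m$ has*
$$\mathbb E\mathcal R\gtrsim m^{-\kappa}(\log m)^{-A}.$$
*Here $\kappa=\frac{2\beta}{2+\beta}$ for the logistic loss and $\kappa=\frac\beta{1+\beta}$ for the hinge loss.*

**Remark 1 (Acceleration).** It is asked in [12] whether accelerated iterations have an advantage. For the hinge loss they do. Let $N$ be the number of passes in Corollary 1. Accelerated dual coordinate ascent [19] minimizes $\mathcal E_{\mathbf z}+\frac\lambda2\|\cdot\|^2$ to accuracy $\epsilon$ in $m+\sqrt{m/(\lambda\epsilon)}$ steps, up to logarithms. Take $\epsilon=m^{-\alpha}$ and $\lambda=\epsilon^{1/\beta}$. By inequality (3) below, this attains the rate $m^{-\alpha}$ in about $\sqrt N$ passes, whereas every tuned SGM needs order $N$.

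### 3.4 Discussion and Proof Sketch

As in [5, 12], we account for statistical and computational errors together. For Theorem 2, we write each iterate as the Tikhonov solution, plus a linear process driven by the sampling noise, plus a remainder. Linearizations of this kind go back to [15]. At every input the linear process has size $\sqrt\eta$, and averaging reduces it further. It affects the mean dynamics of the remainder only at second order, which gives the error $\eta^2$.

For the lower bounds, we construct problems where one coordinate must travel a long distance along a weak gradient. Large steps make the other coordinates fluctuate, and these fluctuations push the slow coordinate in the wrong direction. Small steps avoid this effect but make little progress. Drift induced by gradient noise is a known phenomenon [4, 8]. To turn it into a lower bound, we subtract a small correction from the slow coordinate, as in the perturbed Lyapunov method [9]. The corrected coordinate advances slowly in expectation for *every* value of the step-size, so adaptivity does not help.

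We conclude with the scope of the results. The proofs of Theorems 3 and 5 also apply to a stream of fresh examples, with $P$ in place of $P_m$, if $\eta_t$ depends only on the past. They do not cover momentum, preconditioning, or step-sizes that depend on the example currently drawn. They concern the excess risk for $V$, rather than the classification error. The hinge loss with $\beta=1$ is left open.

# Appendices: Proofs

## A Sample Errors

Consider functions $\ell_w(z)$, $w\in\mathcal F$, such that
$$|\ell_w|\lesssim1,\qquad|\ell_w(z)-\ell_{w'}(z)|\lesssim|f_w(x)-f_{w'}(x)|,\qquad P\ell_w\ge0,\qquad P\ell_w^2\lesssim(P\ell_w)^\theta. \tag{1}$$
Let $Z$ be the supremum of $|P\ell_w-P_m\ell_w|$ over a set on which $\|w\|\le R$ and $P\ell_w^2\le v$, where $R\ge1$. We use two published facts. First, under Assumption 2,
$$\mathbb EZ\lesssim R^pv^{\frac{1-p}2}m^{-\frac12}+R^{\frac{2p}{1+p}}m^{-\frac1{1+p}}. \tag{2}$$
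This is [20, Theorem 7.16] after symmetrization. Its entropy condition follows from Assumption 2 by [21, Theorem 15] and [20, Corollary 7.31]. Second, by Talagrand's inequality [6], with probability at least $1-e^{-x}$,
$$Z\le2\mathbb EZ+C\big(\sqrt{vx/m}+x/m\big).$$

**Lemma 1.** *Assume (1) and Assumption 2. For $0<\lambda\le1$, the variable*
$$W=\sup_w\big(2|P\ell_w-P_m\ell_w|-P\ell_w-\lambda\|w\|^2\big)_+$$
*satisfies $\mathbb EW\lesssim(\lambda^pm)^{-1/\zeta}+\lambda$.*

*Proof.* Let $a=(\lambda^pm)^{-1}$. Since $W\lesssim1$, we may assume $a\le1$. Let $Z(s)$ be the supremum above over the set $\{P\ell_w+\lambda\|w\|^2\le s\}$. For $s\ge\lambda$, (2) gives
$$\mathbb EZ(s)\lesssim s\big[(a/s^\zeta)^{1/2}+(a/s)^{1/(1+p)}\big].$$
Put $s_0=C_0(a^{1/\zeta}+\lambda)$ with $C_0$ large, and $s_l=2^ls_0$. Since $\zeta\ge1$, we have $\mathbb EZ(s_l)\le s_l/16$. Moreover, $ms_0\ge ma\ge1$ and
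$$ms_0^{2-\theta}=ms_0^\zeta s_0^{p(1-\theta)}\ge\lambda^{-p\theta}\ge1.$$
Talagrand's inequality therefore gives $\Pr(Z(s_l)>s_l/4)\le e^{-c2^l}$.

Suppose $Z(s_l)\le s_l/4$ for all $l\ge k$. Then points with $P\ell_w+\lambda\|w\|^2\in(s_{l-1},s_l]$ and $l>k$ contribute zero to $W$, so $W\le s_k$. Hence $\Pr(W>s_k)\le\sum_{l\ge k}e^{-c2^l}$, and $\mathbb EW\lesssim s_0$. ∎

## B Excess Errors for the Hinge Loss

*Proof of Theorem 4.* Apply Lemma 1 to $\ell_w=V(y,\pi_1f_w)-V(y,f^*)$. Since $V(y,\pi_1a)\le V(y,a)$, for all $w$ we have
$$0\le\mathcal R(w)\le2\big(\mathcal E_{\mathbf z}(w)-\mathcal E_{\mathbf z}(f^*)\big)+\lambda\|w\|^2+W. \tag{3}$$
Take $\lambda=1/(4\tau)$, and let $u$ attain the infimum defining $D=\mathcal D(\lambda)$. Then $\|u\|^2\le8\tau D$ and $\mathcal E(u)-\mathcal E(f^*)\le D$.

Expanding the square and using convexity, as in [12, Lemma 2], gives
$$\mathbb E\|w_{k+1}-u\|^2\le\mathbb E\|w_k-u\|^2+\eta^2-2\eta\,\mathbb E[\mathcal E_{\mathbf z}(w_k)-\mathcal E_{\mathbf z}(u)].$$
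Set $b_k=\mathbb E[\mathcal E_{\mathbf z}(w_k)-\mathcal E_{\mathbf z}(f^*)]$. Summing over $k$ yields, for $t\le T$,
$$\mathbb E\|w_{t+1}-u\|^2+2\eta\sum_{k\le t}b_k\le\tau(10D+\eta). \tag{4}$$

Let $K=\max_{k\le T}\mathbb E\|w_k\|^2$. By (3), $2b_k\ge-\lambda K-\mathbb EW$. Substituting this into (4),
$$K\le2\|u\|^2+2\tau(10D+\eta+\mathbb EW)+K/2.$$
Thus $\lambda K\lesssim D+\eta+\mathbb EW$. Finally, (3), convexity and (4) give
$$\mathbb E\mathcal R(\overline w_T)\le10D+\eta+\lambda K+\mathbb EW.$$
Lemma 1 and Assumption 1 complete the proof. ∎

## C Excess Errors for the Logistic Loss

In this section $\lambda=1/\tau$ and $c_M=\sigma'(M+3)$. Let $\hat w$ minimize $\mathcal E_{\mathbf z}(w)+\frac\lambda2\|w\|^2$, and write $\hat f=f_{\hat w}$.

The conditional risk at $x$ has second derivative $\sigma'$ and is minimal at $f^*(x)$. Hence
$$\frac{c_M}2\psi(a-f^*(x))\le\mathbb E\big[V(y,a)-V(y,f^*(x))\,\big|\,x\big]\le\frac18(a-f^*(x))^2. \tag{5}$$

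We first control the Tikhonov solution on the sample.

**Lemma 2.** *We have $\mathbb E\big[P_m\psi(\hat f-f^*)+\lambda\|\hat w\|^2\big]\lesssim\lambda^\beta+\lambda^{-p}/m$.*

*Proof.* Let $L=\log(4/c_M)\ge M+1$, and set
$$\ell_w=V(y,\pi_Lf_w)-V(y,f^*)-\frac{c_M}4\psi(f_w-f^*).$$
Clipping at $L$ increases the loss by at most $e^{-L}=c_M/4$, and only where $\psi(f_w-f^*)=1$. Therefore $\ell_w\le V(y,f_w)-V(y,f^*)$.

By (5), $P\ell_w\ge\frac{c_M}4P\psi(f_w-f^*)$. Also $\ell_w^2\lesssim\psi(f_w-f^*)$, so (1) holds with $\theta=1$. Lemma 1 with $\lambda/2$ gives
$$P\ell_{\hat w}+\frac\lambda2\|\hat w\|^2\le2\Big(\mathcal E_{\mathbf z}(\hat w)+\frac\lambda2\|\hat w\|^2-\mathcal E_{\mathbf z}(f^*)\Big)+W.$$
By the definition of $\hat w$, the right side has expectation at most $2\mathcal D(\lambda)+\mathbb EW$. This proves the claim with $P$ in place of $P_m$.

The family $\psi(f_w-f^*)$ also satisfies (1) with $\theta=1$. Applying Lemma 1 to it gives the claim for $P_m$. ∎

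The next lemma compares SGM with $\hat w$ on a fixed sample. Define
$$\chi=\mathbf 1\{|\hat f|\le M+1\},\quad\omega=P_m(1-\chi),\quad\hat\Sigma=P_m(\Phi\otimes\Phi),\quad\hat{\mathcal N}=\operatorname{tr}\big(\hat\Sigma(\hat\Sigma+\lambda)^{-1}\big).$$

**Lemma 3.** *If $\tau\ge1$ and $\eta\le c/\log(eT)$, then*
$$\mathbb E\big[P_m\psi(f_{\overline w_T}-\hat f)+\lambda\|\overline w_T-\hat w\|^2\,\big|\,\mathbf z\big]\lesssim\lambda\|\hat w\|^2+\omega+\eta^2+\hat{\mathcal N}/T.$$

*Proof.* All expectations are conditional on $\mathbf z$. Let $Q=\lambda\|\hat w\|^2+\omega+\eta^2$.

*Step 1: the linear process.* Put $r=V'(y,\hat f(x))$, $h=\chi\sigma'(\hat f)$ and $H=P_m(h\,\Phi\otimes\Phi)$. Let $\xi$ and $\xi'$ be $\chi r\Phi$ and $(1-\chi)r\Phi$, each centered under $P_m$. Optimality of $\hat w$ gives $P_m(r\Phi)=-\lambda\hat w$. Consequently,
$$r\Phi=\xi+\xi'-\lambda\hat w,\qquad\|\xi\|\le2,\qquad P_m(\xi\otimes\xi)\preceq H/c_M,\qquad P_m\|\xi'\|^2\le\omega.$$

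Define $n_1=0$ and $n_{t+1}=(I-\eta H)n_t-\eta\,\xi(z_{j_t})$. For each $x$, the variable $f_{n_t}(x)$ is a sum of independent centered terms bounded by $2\eta$. Since $\eta\sum_{l\ge0}H(I-\eta H)^{2l}\preceq I$, its variance is at most $\eta/c_M$. Using Bernstein's inequality for the last bound, we obtain
$$\mathbb Ef_{n_t}(x)^2\lesssim\eta,\qquad\mathbb Ef_{n_t}(x)^4\lesssim\eta^2,\qquad\Pr\big(f_{n_t}(x)^2>c_M/2\big)\le2e^{-c/\eta}\le2T^{-2}. \tag{6}$$

The average of $n_1,\dots,n_T$ is $\bar n=-\frac1T\sum_{k<T}A_{T-k}\,\xi(z_{j_k})$, where $A_l=\eta\sum_{i=0}^{l-1}(I-\eta H)^i$. These operators commute with $H$ and satisfy $0\preceq A_l\preceq2(H+\lambda)^{-1}$ for $l\le T$. Since $H\preceq\hat\Sigma$,
$$\mathbb E\big[P_m(\chi f_{\bar n}^2)+\lambda\|\bar n\|^2\big]\lesssim\mathbb E\langle\bar n,(H+\lambda)\bar n\rangle\lesssim\frac{\operatorname{tr}(H(H+\lambda)^{-1})}T\le\frac{\hat{\mathcal N}}T. \tag{7}$$

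*Step 2: the remainder.* Let $e_t=w_t-\hat w-n_t$. For fixed $t$, abbreviate
$$n=f_{n_t}(x),\qquad e=f_{e_t}(x),\qquad s=\sigma(\hat f+n+e)-\sigma(\hat f).$$
Since $V'(y,f_{w_t}(x))=r+s$, we have $e_{t+1}=e_t-\eta g(z_{j_t})$ with $g=s\Phi-Hn_t-\lambda\hat w+\xi'$.

Let $\phi(a)=\min\{a^2,|a|\}$. Using $s^2\le\min\{1,2n^2+2\phi(e)\}$, we get
$$\begin{aligned}P_m\langle g,e_t\rangle&=P_m[(s-hn)e]-\lambda\langle\hat w,e_t\rangle,\\ P_m\|g\|^2&\le8P_m[\chi\phi(e)]+C\big(P_mn^2+\lambda^2\|\hat w\|^2+\omega\big).\end{aligned}\tag{8}$$

We bound $(s-hn)e$ from below in three cases.

- If $\chi=0$, then $h=0$ and $se=s(n+e)-sn\ge4s^2-sn\ge-n^2$.
- If $\chi=1$ and $n^2\le c_M/2$, then $s-hn$ differs from $\sigma(\hat f+n+e)-\sigma(\hat f+n)$ by at most $n^2$. Hence
$$(s-hn)e\ge c_M\phi(e)-n^2|e|\ge\frac{c_M}2\phi(e)-\frac{n^4}{2c_M}.$$
The last step follows by treating $|e|\le1$ and $|e|>1$ separately.
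- Otherwise, we use $\|w_t\|\le\tau$, $\|\hat w\|\le\tau$ and $\|n_t\|\le2\tau$. These give $(s-hn)e\ge\frac{c_M}2\phi(e)-C\tau^2$.

Let $G_t=\mathbb EP_m[\chi\phi(f_{e_t})]$. By (6) and $\tau^2T^{-2}=\eta^2$, the three cases together give
$$\mathbb EP_m[(s-hn)e]\ge\frac{c_M}2G_t-C(\eta\omega+\eta^2).$$
For $\eta\le c_M/16$, (6) and (8) now imply
$$\mathbb E\|e_{t+1}\|^2\le\Big(1+\frac1T\Big)\mathbb E\|e_t\|^2-\frac{\eta c_M}2G_t+C\eta Q.$$
Since $\|e_1\|^2=\|\hat w\|^2\le\tau Q$, iterating gives $\max_{t\le T}\mathbb E\|e_t\|^2\lesssim\tau Q$. Summing the inequality then gives $\frac1T\sum_{t\le T}G_t\lesssim Q$.

*Step 3: averaging.* The convex Huber function lies between $\phi/2$ and $\phi$. By Jensen's inequality, the average $\bar e$ of $e_1,\dots,e_T$ therefore satisfies
$$\mathbb E\big[P_m(\chi\phi(f_{\bar e}))+\lambda\|\bar e\|^2\big]\lesssim Q.$$
Now $\overline w_T-\hat w=\bar n+\bar e$, and
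$$\psi(f_{\bar n}+f_{\bar e})\le(1-\chi)+2\chi f_{\bar n}^2+2\chi\phi(f_{\bar e}).$$
Combining these with (7) proves the lemma. ∎

*Proof of Theorem 2.* We have $\omega\le P_m\psi(\hat f-f^*)$. By concavity and Assumption 2,
$$\mathbb E\hat{\mathcal N}\le\operatorname{tr}(\Sigma(\Sigma+\lambda)^{-1})\lesssim\lambda^{-p}.$$
Since $\psi(a+b)\le2\psi(a)+2\psi(b)$, Lemmas 2 and 3 give
$$\mathbb E\big[P_m\psi(f_{\overline w_T}-f^*)+\lambda\|\overline w_T\|^2\big]\lesssim\frac{\tau^p}{\min\{m,T\}}+\eta^2+\tau^{-\beta}.$$
Lemma 1 for the family $\psi(f_w-f^*)$ lets us replace $P_m$ by $P$. Finally, $\mathcal R(w)\lesssim P\psi(f_w-f^*)$ by (5). ∎

## D Lower Bounds for Tuned SGM

Fix the sample, and let $\mathbb E_t$ denote expectation over $j_t$ given the past. For a function $U$ on $\mathcal F$, let $\Delta U$ be its change during the gradient step at time $t$, before multiplication by $\gamma_t$.

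**Lemma 4.** *Let $\Lambda\ge16$ and $\delta\ge0$. Suppose that:*

*(a) $U(0)\le0$, and $U(\gamma w)\le\max\{U(w),1/16\}$ for all $w$ and all $\gamma\in[0,1]$;*

*(b) $|\Delta U|\le1/\Lambda$ for all $t<T$;*

*(c) $\mathbb E_t[\Delta U+\Lambda(\Delta U)^2]\le\delta$ whenever $t<T$ and $0\le U(w_t)\le1/4$.*

*Then $\Pr\big(\max_{t\le T}U(w_t)>1/4\big)\le8T(\delta+e^{-\Lambda/16})$.*

*Proof.* Let $\Gamma(u)=\Lambda^{-1}\log(1+e^{\Lambda(u-1/8)})$. This function is positive, with $0<\Gamma'<1$, $\Gamma(1/16)\le e^{-\Lambda/16}$ and $\Gamma(1/4)\ge1/8$. For $|x|\le1/\Lambda$,
$$\Gamma(u+x)-\Gamma(u)=\Lambda^{-1}\log\big(1+\Gamma'(u)(e^{\Lambda x}-1)\big)\le\Gamma'(u)(x+\Lambda x^2).$$
If $0\le U(w_t)\le1/4$, then (a)–(c) give
$$\mathbb E_t\Gamma(U(w_{t+1}))\le\Gamma(U(w_t))+\delta+e^{-\Lambda/16}.$$
If $U(w_t)<0$, then $U(w_{t+1})\le1/16$ by (a) and (b), so the same inequality holds. Stop the process when $U$ first exceeds $1/4$, and apply Markov's inequality. ∎

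In all the examples below we set $B^2=\epsilon^{1-1/\beta}$, with $\epsilon\le1$. The next lemma verifies Assumption 1 for them.

**Lemma 5.** *Suppose that $f^*=f_{w^*}$ with $\|w^*\|\lesssim B$, and that some $w^0$ has $\|w^0\|\lesssim1$ and $\mathcal E(w^0)-\mathcal E(f^*)\lesssim\epsilon$. Then $\mathcal D(\lambda)\lesssim\lambda^\beta$ for all $\lambda>0$.*

*Proof.* Comparing with $w^*$ and $w^0$ gives
$$\mathcal D(\lambda)\lesssim\lambda+\min\{\lambda B^2,\epsilon\}\le\lambda+(\lambda B^2)^\beta\epsilon^{1-\beta}=\lambda+\lambda^\beta.$$
For $\lambda>1$, use $\mathcal D(\lambda)\le\mathcal E(0)\le1$. ∎

In the next two proofs the dimension is bounded, so Assumption 2 holds for every $p$.

### D.1 Proof of Theorem 3

*The distribution.* Consider $G(b)=\sigma(2b)-\sigma(b)$. In terms of $x=\tanh(b/2)$, it equals $x/(1+x^2)-x/2$. This expression is non-positive on $[-1,0]$, vanishes at $0$ and $1$, and has negative second derivative on $(0,1]$. Hence $G$ has a unique maximizer $b^*$, given by $x^2=\sqrt5-2$, so that $b^*\approx1.06$. The maximum is non-degenerate and $G\to0$ at infinity. Therefore
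$$G(b^*)-G(b)\ge c\,\psi(b-b^*)\qquad\text{for all }b\in\mathbb R. \tag{9}$$

Let $s=\sqrt\epsilon$. Take two equally likely inputs $x',x''$, with
$$\Phi(x')=(1/4,\ s/B),\qquad\Phi(x'')=(1/2,\ -s/B).$$
Writing $w=(4b,B\nu)$, we have
$$f_w(x')=b+s\nu,\qquad f_w(x'')=2b-s\nu.$$
The labels follow the logistic model with parameter $w^*=(4b^*,B)$. For small $\epsilon$, we have $|f^*|\le5/2$. By (5), Lemma 5 applies with $w^0=(4b^*,0)$. Thus the pair belongs to $\mathcal P$.

Note that $2f_w(x')-f_w(x'')=3s\nu$. If $\nu\le1/2$, then $f_w$ differs from $f^*$ by at least $s/2$ at one of the two inputs. This remains true after clipping, so by (5),
$$\nu\le1/2\quad\Longrightarrow\quad\mathcal R(w)\ge c\epsilon. \tag{10}$$

*The sample.* The distribution has four atoms, so the expected $\ell_1$ distance between $P_m$ and $P$ is at most $2/\sqrt m\le2s$. With probability at least $1/2$, this distance is at most $4s$. Fix such a sample.

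*The drift.* Suppose $0\le\nu\le1/2$. The second coordinate of $\nabla\mathcal E_{\mathbf z}(w)$ is then
$$\frac s{2B}\big[G(b^*)-G(b)+O(s)\big].$$
By (9),
$$\mathbb E_t\Delta\nu\le\frac{\eta_ts}{B^2}\big(Cs-c\,\psi(b-b^*)\big). \tag{11}$$

Let $\Psi(b)=\min\{(b-b^*)^2,(1+\bar\eta)^2\}$. We claim that
$$\mathbb E_t\Delta\Psi\ge c\eta_t^2-C\eta_t\big(\psi(b-b^*)+s\big). \tag{12}$$
If $|b-b^*|\le1$, the step stays in the region where $\Psi$ is quadratic. Also $|V'|\ge c$ on every example, so $(\Delta b)^2\ge c\eta_t^2$. Together with $|\mathbb E_t\Delta b|\le C\eta_t(|b-b^*|+s)$, this proves (12). If $|b-b^*|>1$, then (12) follows from $\Delta\Psi\ge-C\eta_t$ and $\eta_t\le\bar\eta$.

Define
$$U(w)=\nu-\frac{c_1s}{B^2}\Psi(b).$$
Choose $c_1>0$ so small that the term in $\psi$ from (11) dominates the one from (12). For small $\epsilon$, we have $U\le\nu\le U+1/4$. Hence, whenever $0\le U(w_t)\le1/4$,
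$$\mathbb E_t\Delta U\le\frac s{B^2}(Cs\eta_t-c\eta_t^2).$$
Moreover, $|\Delta U|\le C\eta_ts/B^2$ at every point. Take $\Lambda=c_2B^2/s$ with $c_2$ small. Then (b) of Lemma 4 holds. So does (c), with
$$\delta=\frac s{B^2}\sup_{\eta\ge0}\Big(Cs\eta-\frac c2\eta^2\Big)\lesssim\frac{s^3}{B^2}.$$

It remains to check (a). The function $\Psi$ is Lipschitz and constant outside a bounded interval, so $|\Psi(\gamma b)-\Psi(b)|\le C(1-\gamma)$. If $\nu>1/16$, this gives
$$U(\gamma w)-U(w)\le-(1-\gamma)(\nu-Cs)\le0.$$
If $\nu\le1/16$, then $U(\gamma w)\le\gamma\nu\le1/16$. Also $U(0)\le0$.

*Conclusion.* We have $B^2/s^3=\epsilon^{-(2+\beta)/(2\beta)}$ and $\Lambda\gtrsim\epsilon^{-1/2}$. For $T\le cB^2/s^3$ and small $\epsilon$, the bound in Lemma 4 is at most $1/2$. With overall probability at least $1/4$, all iterates thus have $\nu\le1/2$. The same holds for their convex combinations, and (10) applies. ∎

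### D.2 Proof of Theorem 5

*The distribution.* Let $k=8000$ and $L=1536k$; we make no attempt to optimize these constants. Let $\xi$ be uniform on the unit sphere of $\mathbb R^{k^2}$. For any unit vector $e$, the variable $\langle e,\xi\rangle$ has variance $k^{-2}$ and density at most $k$. Write $w=(a,q,B\nu)\in\mathbb R\times\mathbb R^{k^2}\times\mathbb R$.

With probability $\epsilon/100$, the example is *rare*, with $\Phi=(0,0,1/B)$ and $y=1$. On it, $f_w=\nu$.

Otherwise the example is *common*. In this case draw $\xi$ and an independent uniform sign $u$, and set
$$\Phi=\Big(\frac{1-\epsilon u}4,\ \frac{1-\epsilon u}4\,\xi,\ \frac{\epsilon u}B\Big),\qquad\Pr(y=1\,|\,u,\xi)=\frac34-\frac u8.$$
On common examples,
$$f_w=(1-\epsilon u)S+\epsilon u\nu,\qquad\text{where }S=\frac{a+\langle q,\xi\rangle}4.$$

We have $f^*\equiv1=f_{w^*}$ for $w^*=(4,0,B)$, and Lemma 5 applies with $w^0=(4,0,0)$. For the hinge loss,
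$$\mathcal R(w)=P\big(|2\rho(1|x)-1|\,|\pi_1f_w-f^*|\big),\qquad|V(y,\pi_1f_w)-V(y,f^*)|=|\pi_1f_w-f^*|\le2. \tag{13}$$
Since $|2\rho(1|x)-1|\ge1/4$, Assumption 3 holds for every $\theta$. Thus the pair belongs to $\mathcal P$. The rare example shows that
$$\nu\le1/2\quad\Longrightarrow\quad\mathcal R(w)\ge\epsilon/200. \tag{14}$$

*The gradient.* We have
$$V'(y,f)=-\mathbf 1\{y=1,\ f\le1\}+\mathbf 1\{y=-1,\ f>-1\}.$$
On common examples $(u,y)$ is independent of $S$, so
$$\mathbb E[uV'(y,S)\mid\text{common}]=\tfrac18\big(\Pr(S\le1)+\Pr(S>-1)\big)\ge\tfrac18.$$
If $0\le\nu\le1/2$, then $V'(y,f_w)=V'(y,S)$ unless $S$ is within $3\epsilon$ of $\pm1$. This exception has probability at most $48k\epsilon/\|q\|$. Hence, if also $\|q\|\ge L\epsilon$,
$$\mathbb E[uV'(y,f_w)\mid\text{common}]\ge\tfrac18-\tfrac1{32}=\tfrac3{32}.$$
Furthermore, for every $w$, we have $V'(y,f_w)\ne0$ with conditional probability at least $1/8$.

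*The sample.* Let $J$ be the indicator that an example is common. For $m$ larger than an absolute constant, the following hold together with probability at least $2/5$:

1. $P_m(1-J)\le\epsilon/50$.
2. $P_m[JuV'(y,f_w)]\ge1/16$ whenever $0\le\nu\le1/2$ and $\|q\|\ge L\epsilon$.
3. $P_m[J|V'(y,f_w)|]\ge1/10$ for all $w$.
4. $P_m[J|\langle e,\xi\rangle|]\le2/k$ for all unit vectors $e$.

Property 1 has probability at least $1/2$, by Markov's inequality. For each value of $(u,y)$, the functions in properties 2 and 3 are signed indicators of half-spaces in $\xi$. These two properties therefore follow from the Vapnik–Chervonenkis theorem. Property 4 follows from the convergence of $P_m(J\xi\otimes\xi)$ and the Cauchy–Schwarz inequality. Thus properties 2–4 hold with probability tending to one, uniformly in $\epsilon$. Since $m\ge1/\epsilon$ and $\epsilon$ is small, $m$ is large enough. Fix a sample satisfying 1–4.

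*The drift.* Define
$$U(w)=\nu-\frac{160\,\epsilon}{B^2}\|q\|.$$
This function is positively homogeneous, so (a) of Lemma 4 holds.

Since $V'(y,f)f\ge-1$, each step increases $\|w\|^2$ by at most $2\bar\eta+\bar\eta^2$. For $T\le B^2/\epsilon^2$, all iterates therefore satisfy $\|q\|\le CB/\epsilon$. As $\beta<1$, we have $B\to\infty$ when $\epsilon\to0$. Hence $U\le\nu\le U+1/4$ along the run.

Suppose $0\le U(w_t)\le1/4$, so that $0\le\nu\le1/2$. By property 1,
$$\mathbb E_t\Delta\nu\le\frac{\eta_t\epsilon}{B^2}\Big(\frac1{50}-P_m[JuV']\Big).$$
The gradient step replaces $q$ by $q-\eta_tg\xi$, where $g=J(1-\epsilon u)V'/4$. We have $|g|\le1/2$, and $P_m|g|\ge1/80$ by property 3. There are two cases.

- If $\|q\|\ge L\epsilon$, convexity of the norm gives $\Delta\|q\|\ge-\eta_t|g|\,|\langle q/\|q\|,\xi\rangle|$. By property 4, $\mathbb E_t\Delta\|q\|\ge-\eta_t/k$. With property 2, this yields
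$$\mathbb E_t\Delta U\le\frac{\eta_t\epsilon}{B^2}\Big(\frac1{50}-\frac1{16}+\frac{160}k\Big).$$
- If $\|q\|<L\epsilon$, the triangle inequality gives $\Delta\|q\|\ge\eta_t|g|-2L\epsilon$. Hence
$$\mathbb E_t\Delta U\le\frac{\eta_t\epsilon}{B^2}\Big(\frac1{50}+1-2\Big)+\frac{320L\epsilon^2}{B^2}.$$

In both cases,
$$\mathbb E_t\Delta U\le-\frac{\eta_t\epsilon}{50B^2}+\delta,\qquad\text{where }\delta=\frac{320L\epsilon^2}{B^2}.$$

At every point, $|\Delta U|\le81\eta_t\epsilon/B^2$ on common examples and $|\Delta U|\le\eta_t/B^2$ on rare ones. By property 1, $\mathbb E_t(\Delta U)^2\le C\eta_t\epsilon/B^4$. Thus (b) and (c) of Lemma 4 hold with $\Lambda=c_2B^2$, for $c_2$ small.

*Conclusion.* We have $B^2/\epsilon^2=\epsilon^{-(1+\beta)/\beta}$, and $\Lambda$ grows as a positive power of $1/\epsilon$. For $T\le cB^2/\epsilon^2$ and small $\epsilon$, the bound in Lemma 4 is at most $1/2$. With overall probability at least $1/5$, all iterates and their convex combinations have $\nu\le1/2$. Now apply (14). ∎

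## E Explicit Convergence Rates

**Lemma 6.** *Under the conditions of Theorem 1, every estimator has worst-case expected excess risk at least $c\,m^{-\alpha}$ on $\mathcal P$.*

*Proof.* We use Assouad's method [22, Chapter 2] in the following form. Consider distributions indexed by $\varsigma\in\{-1,1\}^d$. Suppose that changing one sign changes the law of the sample by at most $1/2$ in Kullback–Leibler divergence. Suppose also that the excess risk of $f$ is at least $\sum_iR_i(f,\varsigma_i)$, where $R_i\ge0$ and $R_i(f,1)+R_i(f,-1)\ge\delta$. Then the worst-case expected excess risk is at least $d\delta/4$.

Let $\epsilon=m^{-\alpha}$ and $d=\lceil m\epsilon^{2-\theta}\rceil$. Since $m\epsilon^{2-\theta}=\epsilon^{-p(1/\beta-1+\theta)}\ge1$, we have
$$d\le2\epsilon^{-p(1/\beta-1+\theta)},\qquad\text{that is,}\qquad\epsilon^\theta/B^2\le(2/d)^{1/p}. \tag{15}$$
Let $e_0,\dots,e_d$ be orthonormal vectors.

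For the logistic loss, take $x$ uniform on $\{1,\dots,d\}$. Set $f^*(i)=\sqrt\epsilon\,\varsigma_i$ and $\Phi(i)=re_i$, where $r^2=d\epsilon/(2B^2)\le1$. Lemma 5 applies with $\|w^*\|^2=2B^2$ and $w^0=0$. The non-zero eigenvalues equal $\epsilon/(2B^2)$, so (15) gives Assumption 2. By (5), the divergence is at most $m\epsilon/(2d)\le1/2$, and we may take $\delta\asymp\epsilon/d$.

For the hinge loss, give each $i\in\{1,\dots,d\}$ mass $\epsilon^\theta/d$, and set
$$\rho(1|i)=\frac{1+h\varsigma_i}2,\qquad h=\frac{\epsilon^{1-\theta}}4,\qquad\Phi(i)=re_i,\qquad r^2=\frac d{2B^2}.$$
Here $r\le1$, by (15) and the condition $\theta\beta p\le(1-\beta)(1-p)$. Put the remaining mass on a point with feature $e_0$ and label $1$. Lemma 5 applies with $w^0=e_0$, and (15) again gives Assumption 2.

By (13), the integral of $|\pi_1f_w-f^*|$ over $\{1,\dots,d\}$ is at most $\min\{2\epsilon^\theta,\mathcal R(w)/h\}\le4\mathcal R(w)^\theta$. The remaining point contributes at most $\mathcal R(w)$. This gives Assumption 3. The divergence is at most $3m\epsilon^\theta h^2/d\le1/2$, and (13) allows $\delta=\epsilon/(2d)$. ∎

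From now on, $\kappa$ is the exponent defined in Corollary 3.

*Proof of Theorem 1 and Corollary 1.* For the upper bounds, take
$$\tau=\min\{m^{\alpha/\beta},T^{\kappa/\beta}\},\qquad\eta=\tau/T.$$
Then $(\tau^p/m)^{1/\zeta}\le m^{-\alpha}$ and $\tau^{-\beta}\le m^{-\alpha}+T^{-\kappa}$. Also $\eta\le T^{-\kappa}$ for the hinge loss, and $\eta^2\le T^{-\kappa}$ for the logistic loss. The step-size condition of Theorem 2 holds for large $T$, and for bounded $T$ the claim is trivial. Theorems 2 and 4 thus give $\mathfrak R(m,T)\lesssim m^{-\alpha}+T^{-\kappa}$.

For the lower bounds, Lemma 6 gives the term $m^{-\alpha}$. Let $\epsilon=c'T^{-\kappa}$ with $c'$ small. If $\epsilon\ge1/m$, Theorem 3 or 5 gives $\mathfrak R(m,T)\gtrsim\epsilon$. Otherwise $\epsilon<m^{-\alpha}$, because $\alpha<1$, and Lemma 6 suffices. This proves Theorem 1.

The upper bound shows that $T\asymp\max\{m,m^{\alpha/\kappa}\}$ iterations attain the rate $m^{-\alpha}$. Conversely, suppose the worst-case risk is at most $Cm^{-\alpha}$. Applying Theorem 3 or 5 with $\epsilon$ a large multiple of $m^{-\alpha}$ gives $T\gtrsim m^{\alpha/\kappa}$. The exponents in Corollary 1 equal $(\alpha/\kappa-1)_+$. ∎

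*Proof of Corollary 2.* These problems satisfy the assumptions with $\beta=1$, $M=5$ and every $p$. For one pass, apply Theorem 2 with $p=1/2$ and $\tau=m^{2/3}$. For $\lceil\sqrt m\rceil$ passes, apply the upper bound of Theorem 1 with $p$ small.

When $\beta=1$, the example in D.1 has $B=1$ and $\|w^*\|\le5$. It gives the lower bound with $\epsilon\asymp m^{-2/3}$. ∎

*Proof of Corollary 3.* Place the examples of Appendix D with $\epsilon_l=2^{-l}$, $l\ge l_0$, in mutually orthogonal spaces. Mix them with probabilities $a_l\asymp l^{-A}$. The approximation error of the mixture is
$$\sum_la_l\mathcal D_l(\lambda/a_l)\lesssim\lambda^\beta\sum_la_l^{1-\beta}\lesssim\lambda^\beta.$$
Component $l$ contributes a bounded number of non-zero eigenvalues, each at most $a_l$. This gives Assumption 2. The pointwise bounds on $f^*$ and on the label noise are preserved, which gives Assumption 3.

Let $l\asymp\log m$ be the first index with $\epsilon_l\le c'm^{-\kappa}$. Since $\kappa<1$, with probability tending to one at least $1/\epsilon_l$ examples come from component $l$. Condition on the indices of these examples.

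Now apply the proof in Appendix D to the coordinates of component $l$. A gradient step on any other component has $\Delta U=0$, so the hypotheses of Lemma 4 remain valid. We obtain
$$\mathbb E\mathcal R\gtrsim a_l\epsilon_l\asymp m^{-\kappa}(\log m)^{-A}.\qquad∎$$
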